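# VALIDATION QUERIES FOR LEARNING CLIENT WEIGHTS: POLYLOGARITHMIC IN THE CONDITION NUMBER FOR FEW LEAST-SQUARES CLIENTS, POLYNOMIAL IN GENERAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server can choose the weights of $N$ clients by minimizing the validation loss of the model those weights produce. Existing guarantees for this bi-level problem grow polynomially with the condition number $\kappa$ of the client losses. We study how far this dependence can be reduced when the trained models are bounded and the validation loss is smooth, Lipschitz and possibly non-convex. The cost is the number of validation gradients needed to reach Frank–Wolfe gap $\epsilon$.

For least-squares clients, $O(N^2\log^2\kappa/\epsilon^2)$ exact gradients suffice. Every randomized algorithm needs $\Omega(N\log^2\kappa/(\epsilon^2\Lambda^2))$, where $\Lambda=\log(N\log\kappa/\epsilon)$, provided $\epsilon$ is small and $\Lambda^2\lesssim N\le\sqrt\kappa$. For general strongly convex clients, $\tilde\Omega(\kappa^2/\epsilon^2)$ are needed once $N$ and $\kappa$ exceed a constant times $\log^2(\kappa/\epsilon)$. All three bounds extend to noisy validation gradients.

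## 1 INTRODUCTION

When clients hold data of unequal quality, the server can use a validation set to decide how much each should count. With client losses $f_1,\dots,f_N$ on $\mathbb R^d$ and validation loss $f_0$, the problem is

$$\min_{x\in\mathcal X}F(x)=f_0(w^*(x)),\qquad w^*(x)=\arg\min_w\sum_{i=1}^Nx_if_i(w),\tag{1}$$

where $\mathcal X$ is the probability simplex. The paper *Local Coefficient Optimization in Federated Learning* (Anonymous), called LCO below, solves (1) by projected stochastic gradient descent on $x$ with a primal-dual inner loop. It bounds a squared stationarity measure by $O(1/\sqrt T+1/\sqrt K)$ after $T$ outer iterations of $K$ steps each. It also suggests that $O(1/\sqrt T)$ may be possible.

These rates hide the smoothness constant of $F$, which is large even for two scalar quadratics. Take $f_1=(w-1)^2/2$, $f_2=w^2/(2\kappa)$ and $f_0=w$. Then $F=\kappa x_1/(1+(\kappa-1)x_1)$, whose second derivative at zero is $-2\kappa(\kappa-1)$. In general bi-level optimization, a power of $\kappa$ is unavoidable even with a quadratic lower level (Chen et al., 2026).

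Problem (1) has more structure, because its outer variable only rescales the losses. We determine how much this helps, assuming bounded trained models and measuring stationarity by the Frank–Wolfe gap. The results are the following.

- For least-squares clients, a multiplicative update stops after $O(N^2\min\{d,\log\kappa\}^2/\epsilon^2)$ iterations (Theorem 1).
- The factor $\log^2\kappa/\epsilon^2$ is necessary already for $N\asymp\log^2(\log\kappa/\epsilon)$, as long as $N\le\sqrt\kappa$. For larger $N\le\sqrt\kappa$, a further factor nearly linear in $N$ is necessary (Theorem 2).
- For general strongly convex clients, polylogarithmically many clients already force $\tilde\Omega(\kappa^2/\epsilon^2)$ queries (Theorem 3).

The lower bounds use a non-convex validation loss, which LCO allows. They hold even if the server knows every client loss exactly.

## 2 RELATED WORK

### 2.1 Learning Weights of Losses

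Roy et al. (2023) treat (1) as optimization over a Pareto set and obtain $O(\epsilon^{-2})$ iterations, with constants that depend on the conditioning. Ivanova & Ablin (2023) and Das et al. (2026) study how the inner and outer updates interact. Under our assumptions, least-squares clients make $F$ $O(\kappa^2)$-smooth in the $\ell_1$ norm. Non-convex Frank–Wolfe (Lacoste-Julien, 2016) then takes $O(\kappa^2/\epsilon^2)$ iterations. Theorem 1 improves on this when $N\log\kappa\ll\kappa$.

Our analysis uses a logarithmic barrier, as in non-convex interior-point methods (Haeser et al., 2019). It also uses classical arguments for Bernstein inequalities (Borwein & Erdélyi, 1995). The new step is to apply them to $w^*$ as a function of the log-weights.

### 2.2 Lower Bounds for Stationary Points

Chen et al. (2026) prove an $\Omega(\kappa^{5/2}\epsilon^{-2})$ bound for general bi-level problems, nearly tight for quadratic lower levels. Gu et al. (2026) prove $\Omega(\kappa^8\epsilon^{-6})$ for stochastic first-order oracles. Both count lower-level queries too, and neither is restricted to the form (1).

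We borrow the sequential hiding of random directions from Carmon et al. (2020) and the Bernoulli oracle from Arjevani et al. (2023). Their randomized bounds need dimension polynomial in $1/\epsilon$, too large for a useful comparison with Theorem 1. For unconstrained minimization, $\epsilon^{-2}$ is now known to be necessary in low dimension (Wu et al., 2026; arXiv:2612.39689), and we do not claim that exponent as new. Our contribution is its joint dependence with $\kappa$ and $N$ in problem (1). The recursion we use is a counter in the spirit of Klee & Minty (1972).

## 3 ALGORITHM DESIGN

As in LCO, the hypergradient is

$$\partial_iF(x)=\lambda^\top\nabla f_i(w^*),\qquad \lambda=-\Big(\sum_jx_j\nabla^2f_j(w^*)\Big)^{-1}\nabla f_0(w^*).$$

Since $\sum_ix_i\partial_iF=0$, the Frank–Wolfe gap is

$$G(x)=\max_{y\in\mathcal X}\langle\nabla F(x),x-y\rangle=\max_i\,(-\partial_iF(x)).$$

Thus $G(x)\le\epsilon$ says that moving weight towards any one client lowers the validation loss at rate at most $\epsilon$.

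Write $x_i(\theta)=e^{\theta_i}/\sum_je^{\theta_j}$ and $w(\theta)=w^*(x(\theta))$, and put

$$\ell=\min\{d,\log(2\kappa)\}.$$

**Proposition 1.** *Let the client losses be quadratic with Hessians between $\kappa^{-1}I$ and $I$, where $\kappa\ge2$. Suppose $\|w^*(x)\|\le1$ on $\mathcal X$. Then for every $\theta$, every set $S$ of clients and every $j\ge1$,*

$$\Big\|\frac{d^j}{ds^j}\,w(\theta+s\mathbf 1_S)\Big\|\le e\,j!\,\ell^j.$$

This permits multiplicative steps whose size depends only logarithmically on $\kappa$.

**Algorithm 1** Multiplicative coefficient update

1. Set $\theta=0$ and $\eta=\epsilon/(28N\ell^2)$.
2. At $x=x(\theta)$, compute estimates with $|\hat g_i-x_i\partial_iF(x)|\le\epsilon/(4N)$ for all $i$.
3. Let $S=\{i:\hat g_i+\epsilon x_i<\epsilon/(4N)\}$. If $S$ is empty, output $x$.
4. Otherwise replace $\theta$ by $\theta+\eta\mathbf 1_S$ and return to step 2.

## 4 THEORETICAL ANALYSIS

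Throughout, $c$ and $C$ denote small and large positive absolute constants. We assume $N,\kappa\ge2$ and the following.

- **(B1)** The client losses are $\kappa^{-1}$-strongly convex, with 1-Lipschitz gradients and Lipschitz Hessians.
- **(B2)** $\|w^*(x)\|\le1$ for all $x\in\mathcal X$.
- **(B3)** $f_0$ is bounded below and 1-Lipschitz, and its gradient is 1-Lipschitz.
- **(B4)** A *query* at any $w\in\mathbb R^d$ returns a fresh unbiased estimate of $\nabla f_0(w)$ with variance at most $\sigma^2$. If $\sigma=0$, it also returns $f_0(w)$.

*Least-squares clients* are clients with quadratic losses. An algorithm *solves* a class if, on every instance in it, the output has $G(x)\le\epsilon$ with probability at least $2/3$.

**Remark 1.** (B1)–(B3) imply assumptions (A1)–(A4) of LCO with $L_1=1$, $\mu=1/\kappa$ and $D_w=2$. Assumption (B2) is the boundedness that LCO uses to motivate (A4).

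**Theorem 1.** *Assume (B1)–(B4) and least-squares clients. Let $0<\epsilon\le1$ and $X=N^2\ell^2/\epsilon^2$. Algorithm 1 stops after at most $224X$ updates, with $G(x)\le\epsilon$. It solves this class with $O(X)$ queries if $\sigma=0$, and with $O((X+\sigma^2X^2)\log X)$ queries in general. If all clients participate and compute exactly, each iteration takes $O(\sqrt\kappa\log(N\kappa/\epsilon))$ rounds of gradients and Hessian-vector products.*

In the next two theorems the algorithm may be randomized, knows all client losses, and has unlimited computation.

**Theorem 2.** *Let $n_0=\min\{N,\sqrt\kappa\}$ and $\Lambda=\log(n_0(1+\sigma)\epsilon^{-1}\log\kappa)$. Suppose $\epsilon\le c$ and $n_0\ge C\Lambda^2$. For some $d=O(n_0\log\kappa)$, solving the least-squares instances that satisfy (B1)–(B4) requires at least*

$$c\,(Y+\sigma^2Y^2)\ \text{ queries},\qquad Y=\frac{n_0\log^2\kappa}{\epsilon^2\Lambda^2}.$$

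**Theorem 3.** *Let $\Lambda=\log(\kappa(1+\sigma)/\epsilon)$. Suppose $\epsilon\le c$ and $\min\{N,\kappa\}\ge C\Lambda^2$. For some $d=O(\Lambda^2)$, solving the instances that satisfy (B1)–(B4) with $O(\Lambda)$-Lipschitz client Hessians requires at least*

$$c\,(Y+\sigma^2Y^2)\ \text{ queries},\qquad Y=\frac{\kappa^2}{\epsilon^2\Lambda^4}.$$

At the smallest $N$ allowed in Theorem 2, Theorems 1 and 2 determine the complexity to be

$$\frac{\log^2\kappa}{\epsilon^2}+\frac{\sigma^2\log^4\kappa}{\epsilon^4},$$

up to powers of $\log((1+\sigma)\epsilon^{-1}\log\kappa)$.

**Remark 2.** LCO measures stationarity by $\rho\|x-\hat x\|$. Here $\hat x$ is the proximal point and $\rho$ is at least twice the Lipschitz constant of $\nabla F$. Optimality of $\hat x$ gives $G(\hat x)\le\sqrt2\rho\|x-\hat x\|$, so $G(x)\le2\rho\|x-\hat x\|$. Both lower bounds therefore apply to that measure. Their $\epsilon^{-4}$ term corresponds to the rate $1/\sqrt T$ suggested in LCO.

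We claim Theorem 1 only for the gap. The gap does control the residual plotted in the experiments of LCO, because $\|x-\Pi_{\mathcal X}(x-\eta\nabla F(x))\|^2\le\eta G(x)$ for every $\eta>0$.

### 4.1 Proof Sketch of Theorem 1

The weighted Hessian remains invertible for complex weights with positive real parts. Hence $w$ extends analytically to a strip, where its norm is at most $2\kappa$. Its norm on the real axis is at most one, so the three-lines theorem bounds its derivatives by powers of $\log\kappa$. Each update then decreases $F-(\epsilon/N)\sum_i\log x_i$ by a fixed amount. Appendix A has the details.

### 4.2 Proof Sketch of Theorems 2 and 3

We need clients whose trained model reacts sharply to a small relative change of weight.

**Definition 1.** Let $\varphi,\psi$ have Lipschitz Hessians with spectra in a common interval $[\mu_0,\kappa_0\mu_0]$, where $\mu_0>0$. For $t\ge0$, let $\gamma(t)=\arg\min(\varphi+t\psi)$, with first coordinate $h(t)$. The pair is *$k$-steep* if $\|\gamma(t)\|\le4$ for all $t$, and

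$$h(\tfrac12)\le-\tfrac14,\qquad h(2)\ge\tfrac14,\qquad h'(t)\ge\frac1{3(1+t)^2},\qquad h'(t)\ge\frac k{12}\ \text{ whenever }|h(t)|\le\tfrac14 .$$

**Proposition 2.** *Take a $k$-steep pair with $k\ge3$. Let $\epsilon\le c$, $\Lambda\ge\log(nk(1+\sigma)/\epsilon)$, $n\ge C\Lambda^2$ and $N\ge2n+1$. The clients built from the pair in (2) below satisfy (B1) and (B2) with $\kappa=9n\kappa_0$. For these fixed clients, solving all instances that satisfy (B3) and (B4) requires $c(Y+\sigma^2Y^2)$ queries, where $Y=nk^2/(\epsilon^2\Lambda^2)$.*

Steepness turns a validation slope of order $\epsilon/k$ into a gap of $\epsilon$. One group of $n$ clients encodes a binary counter with about $k^2/(\epsilon^2\Lambda)$ states. To advance the counter once, the algorithm must discover about $n/\Lambda$ hidden subsets of a second group, one after another. The gap is small only when the counter has finished. Appendix B gives the proof.

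## 5 TWO EXAMPLES

### 5.1 Least-Squares Clients

**Proposition 3.** *For every odd $k\ge3$ there is a quadratic $k$-steep pair on $\mathbb R^{4k+1}$ with $\kappa_0\le C^k$.*

In particular, the first-derivative bound in Proposition 1 has the right order, even for two clients.

*Proof.* Let $T_k$ be the Chebyshev polynomial, and put

$$P(u)=u+k\int_0^u\Big(\frac{T_k(v)}{kv}\Big)^2dv.$$

This is an odd polynomial of degree below $2k$. Its coefficients satisfy $|P_p|\le C^k$.

On $[-1,1]$ we have $|T_k(v)|=|\sin(k\arcsin v)|$. So the integrand is at most $\min\{1,(kv)^{-2}\}$, and it is at least $4/\pi^2>0.4$ for $|v|\le1/k$. Consequently $|P|\le3$ and $P'\ge1$ on $[-1,1]$. Moreover $P(1/k)\ge0.4$, and $P'\ge1+0.4k$ on $[-1/k,1/k]$.

We approximate $P$ by simple fractions. Put $M=4k$ and $\nu_j=\nu j/M$ for $1\le j\le M$, where $\nu\le1/4$ is a small constant. Solve

$$\sum_j\beta_j\nu_j^p=P_p\qquad(0\le p<M).$$

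The absolute coefficients of all Lagrange basis polynomials at the nodes $j/M$ sum to at most

$$\sum_j\frac{(2M)^{M-1}}{(j-1)!(M-j)!}\le(4e)^M.$$

Hence $\sum_j|\beta_j|\le C^k\nu^{-2k}$. Let $R(u)=\sum_j\beta_j/(1-\nu_ju)$. On $[-1,1]$, both $|R-P|$ and $|R'-P'|$ are at most

$$\sum_j|\beta_j|\sum_{p\ge M}p\nu^p\le(C\nu^2)^k\le0.1,$$

once $\nu$ is small enough.

Now define

$$\varphi=\frac{y_0^2}2+\sum_{j=1}^M\Big(\frac{1+\nu_j}2y_j^2-y_j\Big),\qquad \psi=\frac{y_0^2}2+\sum_{j=1}^M\Big(\frac{1-\nu_j}2y_j^2-y_j\Big).$$

The minimizer of $\varphi+t\psi$ has $y_0=0$ and $y_j=1/(1-\nu_ju)$, where $u=(t-1)/(t+1)$. Express both functions in the coordinates

$$\Big(y_0+\sum_j\beta_jy_j,\ \frac{y_1}{2\sqrt M},\dots,\frac{y_M}{2\sqrt M}\Big).$$

This linear map and its inverse have norm at most $C^k$, which gives the bound on $\kappa_0$.

In these coordinates $h(t)=R(u)$ and $\|\gamma\|\le4$. The values $t=1/2$ and $t=2$ give $u=\mp1/3$, where $|R|\ge0.3$ with the required signs. If $|h|\le1/4$, then $|u|\le1/k$, so $R'\ge0.4k$ and $t\le2$. Both derivative conditions now follow from $du/dt=2/(1+t)^2$. □

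### 5.2 General Clients

**Proposition 4.** *For every real $k\ge3$ there is a $k$-steep pair on $\mathbb R$ whose second derivatives lie in $[1/k,3]$ and are 2-Lipschitz.*

*Proof.* Let $q(y)$ equal $0$ for $y\le0$, $y^2$ on $[0,1]$, and $2y-1$ for $y\ge1$. Set

$$\varphi'(v)=\omega(v)=1+v/k-q(-1-v),\qquad\psi(v)=\varphi(-v).$$

The zero $v_0$ of $\omega$ lies in $(-2,-1)$. The minimizer $h$ solves $\omega(h)=t\,\omega(-h)$, so it lies in $[v_0,-v_0]$. There $\omega(h)$ and $\omega(-h)$ are non-negative and one of them is at least one. Thus $\omega(-h)\ge1/(1+t)$, and

$$h'=\frac{\omega(-h)}{\omega'(h)+t\,\omega'(-h)}\ge\frac1{3(1+t)^2}.$$

While $|h|\le1$, the equation gives $h=k(t-1)/(t+1)$. This implies the remaining conditions. □

## 6 CONCLUSION

With bounded trained models and few least-squares clients, the number of validation queries needed for a small gap is polylogarithmic in $\kappa$. The exponent of the logarithm is two for exact gradients and four for noisy ones. A power of $\kappa$ returns if the clients are general strongly convex functions, or if their number is a power of $\kappa$.

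The exponent of $N$ is not settled: for exact gradients our bounds place it between one and two. The lower bounds also leave open convex validation losses and a constant number of clients.

## REFERENCES

Anonymous. Local coefficient optimization in federated learning. Manuscript under double-blind review.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

L. Chen, K. Ji, and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.

R. Das, N. Patel, M. Razaviyayn, and V. Mirrokni. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.

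*Gradient descent is optimal for nonconvex optimization when $d\ge7$.* arXiv:2612.39689, 2026.

Z. Gu, Q. Wu, and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

G. Haeser, H. Liu, and Y. Ye. Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. *Mathematical Programming*, 2019.

A. Ivanova and P. Ablin. A challenge in reweighting data with bilevel optimization. arXiv:2310.17386, 2023.

B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.

V. Klee and G. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.

S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.

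A. Roy, G. So, and Y.-A. Ma. Optimization on Pareto sets: On a theory of multi-objective optimization. arXiv:2308.02145, 2023.

W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

## A PROOF OF THE UPPER BOUND

*Proof of Proposition 1.* Let $A_i$ and $m_i$ be the Hessian and minimizer of $f_i$, so that $\|m_i\|\le1$. Put $z_i=e^{\theta_i+s\mathbf 1_S(i)}$ and

$$W(s)=w(\theta+s\mathbf 1_S)=\Big(\sum_iz_iA_i\Big)^{-1}\sum_iz_iA_im_i.$$

For $|\operatorname{Im}s|\le1$ we have $\operatorname{Re}z_i\ge|z_i|/2$. The Hermitian part of $\sum_iz_iA_i$ is therefore at least $\sum_i|z_i|/(2\kappa)$. So $W$ is analytic on this strip and $\|W\|\le2\kappa$ there.

We also claim $\|W\|\le e^d$ on the strip. If $S$ is empty or contains all clients, $W$ is constant. Otherwise Cramer's rule gives $W=p(t)/\prod_{j=1}^d(t+\lambda_j)$, with $t=e^s$, $\lambda_j>0$ and $\deg p\le d$. The function

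$$p(\zeta^2)\Big/\prod_j(\zeta+\mathrm i\sqrt{\lambda_j})^2$$

is bounded and analytic in the upper half-plane. Its norm is at most one on the real axis, hence throughout. For $\zeta=e^{s/2}$ with $0\le\operatorname{Im}s\le1$, it follows that

$$\|W\|\le\prod_j\left|\frac{\zeta+\mathrm i\sqrt{\lambda_j}}{\zeta-\mathrm i\sqrt{\lambda_j}}\right|\le\Big(\frac{1+\sin\frac12}{1-\sin\frac12}\Big)^{d/2}\le e^d.$$

Conjugation covers the lower half of the strip.

The three-lines theorem now gives $\|W(s)\|\le e^{\ell|\operatorname{Im}s|}$. Cauchy's estimate on a circle of radius $1/\ell$ completes the proof. □

*Proof of Theorem 1.* If $S$ is empty, then $x_i\partial_iF+\epsilon x_i\ge0$ for all $i$. Every $x_i$ is positive, so $G(x)\le\epsilon$.

Otherwise consider

$$V(\theta)=f_0(w(\theta))-\frac\epsilon N\sum_i\log x_i(\theta),\qquad \frac{\partial V}{\partial\theta_i}=x_i\partial_iF+\epsilon x_i-\frac\epsilon N.$$

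For $i\in S$ this derivative is at most $-\epsilon/(2N)$. The second derivative of the barrier along $\mathbf 1_S$ is at most $\epsilon$. Proposition 1 and (B3) give

$$V(\theta+\eta\mathbf 1_S)-V(\theta)\le-\frac{\eta\epsilon}{2N}+\Big(e\ell^2+\frac{e^2\ell^2}2+\frac\epsilon2\Big)\eta^2\le-\frac{\eta\epsilon}{2N}+7\ell^2\eta^2=-\frac1{112X}.$$

The barrier is smallest at $\theta=0$, and $f_0$ varies by at most two on the unit ball. So there are at most $224X$ updates.

For step 2, note that $x_i\partial_iF=\langle\nabla f_0,\partial w/\partial\theta_i\rangle$ and $\|\partial w/\partial\theta_i\|\le e\ell$. An error of $\epsilon/(24N\ell)$ in $\nabla f_0$ therefore contributes at most $\epsilon/(8N)$. If $\sigma=0$, one query suffices. In general, the geometric median of means (Minsker, 2015) reaches this accuracy with failure probability $c/X$ from $O((1+\sigma^2X)\log X)$ queries. A union bound covers all iterations.

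Finally, $w^*$ and $\lambda$ solve linear systems of condition number at most $\kappa$. Errors in these solutions are amplified by at most a fixed power of $\kappa$. Chebyshev iteration brings their contribution below $\epsilon/(8N)$ in $O(\sqrt\kappa\log(N\kappa/\epsilon))$ rounds. □

## B PROOF OF THE LOWER BOUNDS

### B.1 The instance

**Clients.** Write the model as $w=(v_1,\dots,v_{2n})/\sqrt{32n}$, with each block in the domain of the steep pair. Up to a common positive factor, let

$$f_i(w)=\sum_{j=1}^{2n}\varphi(v_j)+8n\,\psi(v_i)\quad(i\le2n),\qquad f_i(w)=\sum_{j=1}^{2n}\varphi(v_j)\quad(i>2n).\tag{2}$$

A suitable factor gives (B1) with $\kappa=9n\kappa_0$. At weights $x$, block $i$ of the trained model is $\gamma(t_i)$, where $t_i=8nx_i$. This gives (B2).

Let $h_i$ be the first coordinate of $v_i$. The validation loss will depend only on $(h_i)_{i\le2n}$. We measure such vectors by $|h|^2=n^{-1}\sum_ih_i^2$, so that $|h|\le\sqrt{32}\|w\|$.

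**Auxiliary functions.** Fix three smooth functions on $\mathbb R$.

- $\tau$ is odd, $0\le\tau'\le1$, $\tau(y)=y$ on $[-2,2]$, and $\tau'=0$ outside $[-3,3]$. Thus $|\tau|\le3$.
- $K$ is even and convex, $K=0$ on $[-1,1]$, and $K'=1$ on $[2,\infty)$.
- $\chi$ is non-decreasing, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[1/2,\infty)$.

Put $K_+(y)=K(\max\{y,0\})$ and $p(y)=4(\tau(y/2)+3)\in[0,24]$.

**Parameters.** A number $\delta\le1/50$ will be fixed after Lemma 2. Set

$$m=\lceil C\Lambda\rceil,\qquad r=4\lfloor n/(128m)\rfloor,\qquad s_j=2^{j/2}\delta.$$

Then $n/64\le rm\le n/32$. Let $J\ge1$ be the largest integer with $s_J\le c_0/\sqrt m$, where $c_0$ is a small absolute constant. If there is none, take $J=0$ and omit the variable $z$ below. In both cases $2^J\ge c/(m\delta^2)$.

Our choice of $\delta$ will give $J=O(\Lambda)$, so $n\ge CJm$. There is then a matrix $U\in\{\pm1\}^{n\times2Jm}$ with

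$$\|U\|\le2\sqrt n,\qquad\|Ug\|_1\ge n\|g\|/4\quad\text{for all }g.\tag{3}$$

This is a standard embedding of the type due to Kashin (1977). Independent signs satisfy the first bound with high probability. For a fixed unit $g$, Khintchine's inequality and concentration give $\|Ug\|_1\ge n/2$ with probability $1-e^{-cn}$. A union bound over a $1/8$-net then gives the second.

**Levels.** Level $0$ consists of the second group of coordinates, rescaled as $y_i=h_{n+i}/\delta$ for $i\le n$. The first group defines

$$z=U^\top\bar h/n,\qquad\bar h_i=\tau(16h_i)/16\quad(i\le n).$$

Split $z$ into blocks $z^{j,0},z^{j,1}\in\mathbb R^m$ for $1\le j\le J$. These two blocks form level $j$. Put $y^{j,\iota}=\sqrt m\,z^{j,\iota}/s_j$ for $\iota\in\{0,1\}$.

Take a complete binary tree of height $J$. Each node $v$ of height $j$ receives a potential $P_v\in[-B_j,0]$ and a flag $E_v\in[0,1]$. Both depend only on levels $0,\dots,j$. Random choices at different nodes are independent.

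**Leaves.** At each leaf choose uniformly random disjoint $m$-sets $S_1,\dots,S_r\subset[n]$. Let $O(S)$ be the mean of $\chi(y_i-2)$ over $i\in S$. Put

$$Z=1-\chi(4O([n])),\qquad\Gamma_0=1,\qquad\Gamma_l=\chi(O(S_l)),$$

$$P_v=-\frac{\delta^2Z}n\sum_{l=1}^r\Gamma_{l-1}\sum_{i\in S_l}p(y_i),\qquad E_v=Z\,\chi\Big(\frac1r\sum_{l=1}^r\Gamma_l\Big).\tag{4}$$

We may take $B_0=\delta^2$.

**Internal nodes.** A node $v$ of height $j\ge1$ has children $v0,v1$ and two independent uniform keys $u^0,u^1\in\{\pm1\}^m$. Put

$$\alpha_\iota=\frac1m\sum_iu^\iota_i\,\tau(y^{j,\iota}_i),\qquad Q_\iota=P_{v\iota}-\delta s_jE_{v\iota}(\alpha_\iota+3),\qquad B'=B_{j-1}+6\delta s_j,$$

$$P_v=(1-\chi(\alpha_0))Q_0+\chi(\alpha_0)(Q_1-B')-\delta s_jK_+(8\alpha_0),\qquad E_v=\chi(\alpha_1).\tag{5}$$

Since $Q_\iota\in[-B',0]$, we may take $B_j=2B_{j-1}+36\delta s_j$. Summing this recursion gives $B_j\le90s_j^2$.

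**The loss.** Write $\bar K(y)$ for the mean of $K$ over the entries of a vector $y$. Define

$$\Psi=P_{\rm root}+\delta^2\bar K(y)+\sum_{j,\iota}\delta s_j\bar K(y^{j,\iota}),\qquad \Theta(h)=\Psi+\frac1{16n}\sum_{i=1}^{2n}K(16h_i).$$

Let $a_i=n\,\partial\Theta/\partial h_i$, $g=\nabla_z\Psi$ and $b=Ug$. Then

$$a_i=\tau'(16h_i)\,b_i+K'(16h_i)\qquad(i\le n).\tag{6}$$

In both groups, only the $K$ terms vary with $h_i$ once $|h_i|\ge1/4$. Hence

$$\operatorname{sign}(h_i)\,a_i\ge1\qquad\text{whenever }|h_i|\ge1/4.\tag{7}$$

### B.2 Smoothness

**Lemma 1.** *For $c_0$ small enough, $\|b\|_\infty\le1/2$. There is an absolute constant $c_1>0$ such that $f_0=c_1\Theta$ satisfies (B3).*

*Proof.* Consider a direction whose level-$j$ part has norm $\xi_j$. We use $|\cdot|$ at level $0$ and the Euclidean norm of $z$ above it. Let $D$ denote differentiation along this direction.

A mean over a set $S$ of a function with bounded first and second derivatives has bounded first and second derivatives in the root-mean-square norm on $S$. The sets $S_l$ are disjoint and $rm\asymp n$. So (4) gives, at a leaf,

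$$|DP_v|\le Cs_0\xi_0,\qquad|D^2P_v|\le C\xi_0^2.$$

The same observation gives $|DE_v|\le C\xi_j/s_j$ and $|D^2E_v|\le C\xi_j^2/s_j^2$ at every height $j$. These two bounds also hold for $\alpha_\iota$.

In (5), the children's potentials enter as a convex combination. Using $B_j\le90s_j^2$ and $\delta\le s_{j-1}$, we get

$$|DP_v|\le\max_\iota|DP_{v\iota}|+C(s_j\xi_j+s_{j-1}\xi_{j-1}).$$

Therefore $|DP_v|\le C\sum_{i\le j}s_i\xi_i$. Differentiating (5) twice now gives

$$|D^2P_v|\le\max_\iota|D^2P_{v\iota}|+C\Big(\xi_j^2+\xi_{j-1}^2+\xi_j\sum_{i\le j}2^{-(j-i)/2}\xi_i\Big).$$

Summing over heights yields $|D^2P_{\rm root}|\le C\sum_j\xi_j^2$. The $\bar K$ terms obey the same bounds.

In particular, the level-$j$ part of $g$ has norm at most $Cs_j$. Thus

$$\|b\|_\infty\le\|g\|_1\le C\sqrt m\,s_J\le1/2.$$

By (3), the map $h\mapsto z$ is 2-Lipschitz. Its curvature adds at most $C\|b\|_\infty$ to the Hessian norm of $\Theta$. The last sum in $\Theta$ has bounded first and second derivatives in $|\cdot|$. Finally, $\Theta\ge-B_J$. □

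### B.3 Consequences of a small gap

**Lemma 2.** *Suppose $G(x)\le\epsilon\le c$. At $w^*(x)$, let $W=\{i\le2n:|h_i|\le1/4\}$. For an absolute constant $C_1$,*

$$\min_ia_i\ge-\frac{C_1\epsilon}k,\qquad\frac1n\sum_{i\in W}|a_i|\le\frac{C_1\epsilon}k,\qquad|W^c|\le C_1\sqrt\epsilon\,n.$$

*Proof.* Put $D_i=8h'(t_i)a_i$ for $i\le2n$, and $D_i=0$ for the other clients. Let $\nu=\max_i(-D_i)$, which is non-negative because $N>2n$. The gap does not depend on how $F$ is extended off the simplex, so $G(x)/c_1=\sum_ix_iD_i+\nu$.

By (7), $D_i<0$ requires $h_i<1/4$, and hence $x_i\le1/(4n)$. Such clients have total weight at most $1/2$. Therefore

$$\nu/2+\sum_ix_i\max\{D_i,0\}\le\epsilon/c_1.\tag{8}$$

If $h_i<-1/4$, then $t_i\le2$ and $D_i\le-8/27$, which contradicts (8). If $h_i>1/4$, then $a_i\ge1$. For $i\in W$ we have $h'(t_i)\ge k/12$ and $x_i\ge1/(16n)$. With (8), these facts give the first two claims.

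For $i\notin W$ we have $t_i\ge1/2$, so $x_iD_i\ge1/(27nt_i)$. By Cauchy–Schwarz,

$$|W^c|^2\le\sum_{i\notin W}t_i\sum_{i\notin W}\frac1{t_i}\le8n\cdot\frac{27n\epsilon}{c_1}.\qquad□$$

The constants $c_1$ and $C_1$ do not depend on $\delta$. We now fix $\delta=100C_1\epsilon/k$.

**Lemma 3.** *Under the hypothesis of Lemma 2, $\|g\|\le0.32\,\delta$.*

*Proof.* Let $A=\{i\le n:|h_i|>1/8\}$. By (6) and Lemma 1, $|a_i|\ge1/2$ on $A$. Lemma 2 then gives $|A|/n\le C\sqrt\epsilon$.

Let $\tilde z$ be obtained from $z$ by truncating every $y^{j,\iota}_i$ to $[-3,3]$. Then $\|\tilde z\|\le6s_J$. In a truncated coordinate only $K$ contributes to $g$, so $\langle g,z-\tilde z\rangle\ge0$. Hence $\langle g,z\rangle\ge-6s_J\|g\|$.

Put $\xi_i=\bar h_i+\operatorname{sign}(b_i)/16$. Then $|\xi_i|\le1/4$ and $K'(16h_i)\xi_i\ge0$. By (6), $a_i\xi_i\ge b_i\xi_i$ for $i\in[n]\setminus A$. Lemma 2 and (3) give

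$$\frac\delta{400}\ge\frac1n\sum_{i\in[n]\setminus A}b_i\xi_i\ge\langle g,z\rangle+\frac{\|b\|_1}{16n}-\frac12\sqrt{\frac{|A|}n}\,\|g\|\ge\Big(\frac1{64}-6s_J-C\epsilon^{1/4}\Big)\|g\|.$$

The bracket is at least $1/128$ when $c_0$ and $\epsilon$ are small. □

**Lemma 4.** *If $G(x)\le\epsilon\le c$, then $E_{\rm root}=1$ at $w^*(x)$.*

*Proof.* Call a node $v$ of height $j$ *active* if, at this point, the partial derivatives of $P_{\rm root}$ in levels $0,\dots,j$ equal those of $P_v-\beta E_v$ for some constant $\beta\ge0$. The root is active. We show by induction on height that every active node has flag one.

*Leaves.* Suppose first that $O([n])>1/16$. Then at least $n/32$ indices outside $\bigcup_lS_l$ have $y_i>2$. In these coordinates $P_v-\beta E_v$ is non-decreasing and $K'(y_i)=1$, so $a_{n+i}\ge\delta$. At least $n/64$ of them belong to $W$. This contradicts $n^{-1}\sum_W|a_i|\le\delta/100$.

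Hence $O([n])\le1/16$, so $Z=1$ and $\nabla Z=0$. If $E_v\ne1$, take the first $l$ with $\Gamma_l<1$. Some $i\in S_l$ has $y_i<5/2$. We have $\Gamma_{l-1}=1$, all the $\Gamma$'s are non-decreasing in $y_i$, and $K'(16h_{n+i})\le0$. Therefore

$$a_{n+i}\le\delta\,(K'(y_i)-p'(y_i))\le-\delta.$$

The last inequality uses $p'=2$ on $[-4,4]$ and $K'=-1$ below $-4$. This contradicts Lemma 2.

*Internal nodes.* Let $\phi_\iota=-\partial(P_v-\beta E_v)/\partial\alpha_\iota$. We first show that

$$\phi_\iota\ge\delta s_j\quad\Longrightarrow\quad\alpha_\iota>1/2.\tag{9}$$

Suppose $\phi_\iota\ge\delta s_j$ and $\alpha_\iota\le1/2$. Since $|\tau|\le3$, at least $m/8$ indices have $u^\iota_iy^{j,\iota}_i\le1$. At each of them,

$$u_i^\iota\frac{\partial\Psi}{\partial z^{j,\iota}_i}=\frac{-\phi_\iota\,\tau'(y^{j,\iota}_i)+\delta s_j\,u^\iota_iK'(y^{j,\iota}_i)}{s_j\sqrt m}\le-\frac\delta{\sqrt m}.$$

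Indeed, both terms of the numerator are non-positive, and either $\tau'=1$ or $u_i^\iota K'=-1$. So $\|g\|\ge\delta/\sqrt8$, contradicting Lemma 3. This proves (9).

Since $Q_1-B'-Q_0\le0$, equation (5) gives

$$\phi_0\ge\delta s_j\big[(1-\chi(\alpha_0))E_{v0}+8K_+'(8\alpha_0)\big].$$

If $\alpha_0\ge1/4$, the bracket is at least eight. If $\alpha_0<1/4$, then $v0$ is active, so $E_{v0}=1$ by induction and the bracket is at least one. In either case (9) gives $\alpha_0>1/2$.

It follows that $v1$ is active, so $E_{v1}=1$. Then $\phi_1=\delta s_j+\beta\chi'(\alpha_1)\ge\delta s_j$. By (9), $\alpha_1>1/2$, and so $E_v=1$. □

### B.4 What queries reveal

Arrange the random choices in a list of *secrets*.

- A leaf lists $S_1,\dots,S_{r/4}$ one at a time. We call these secrets *simple*. It then lists all its remaining sets together as one secret.
- An internal node lists the secrets of $v0$, then $u^0$, then the secrets of $v1$, then $u^1$.

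The number of simple secrets is

$$Q=2^Jr/4\ge\frac{cn}{m^2\delta^2}\ge cY.$$

A point *touches* a key if the corresponding $\alpha$ is at least $1/8$. It touches a set $S_l$ if $O([n])\le1/8$ and $O(S_l)\ge1/4$. It touches a group of sets if it touches one of them. By Lemma 4, $G(x)\le\epsilon$ implies that $w^*(x)$ touches the last secret in the list.

**Lemma 5.** *Given any initial part of the list, a fixed point touches a specified later key or set with probability at most $e^{-cm}$.*

*Proof.* For a key, apply Hoeffding's inequality with $|\tau|\le3$.

A later set is a uniform $m$-subset of at least $31n/32$ unused indices. If $O([n])\le1/8$, the mean of $\chi(y_i-2)$ over these indices is at most $4/31<1/4$. Apply Hoeffding's inequality for sampling without replacement. □

For a simple secret $S_l$, let $\Pi$ be the contribution to $\Theta$ of the $l$-th summand of $P_v$ in (4). It equals that summand times one factor $\chi(\alpha_0)$ or $1-\chi(\alpha_0)$ for each ancestor of the leaf.

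**Lemma 6.** *Suppose a point touches no secret after the $q$-th. Near this point, $\Theta$ agrees with a function determined by the first $q+1$ secrets. If secret $q+1$ is simple, with term $\Pi$, then $\Theta-\Pi$ agrees near the point with a function determined by the first $q$ secrets. Moreover, $\|\nabla_w\Pi\|\le C\delta\sqrt{m/n}$.*

*Proof.* For every secret after the $q$-th, replace its factors $\chi(\alpha)$, $K_+(8\alpha)$ and $\Gamma_l$ by zero. Near the point, each such factor is already zero or belongs to a leaf with $Z=0$. So $\Theta$ is unchanged there.

These secrets now occur only in terms $E_{v\iota}(\alpha_\iota+3)$ and $\Gamma_{l-1}\sum_{S_l}p(y_i)$. Each such term disappears if the preceding secret has also been replaced:

- The flag $E_{v\iota}$ vanishes when the last secret of the subtree $v\iota$ is replaced. At a leaf, this is because the mean of the $\Gamma_l$ is then at most $1/4$.
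- For $l\ge2$, the factor $\Gamma_{l-1}$ belongs to the preceding secret or to the same group.
- The set $S_1$ of any leaf but the first is preceded by the key $u^0$ of an ancestor. That ancestor's factor $\chi(\alpha_0)$ multiplies the whole leaf.

So among these secrets only number $q+1$ can remain. If it is simple, it occurs only through $\Pi$.

Finally, $\Pi$ is $\delta^2m/n$ times a bounded product. The product of the ancestor factors has gradient at most $\sum_jC/s_j\le C/\delta$. Each of the other three factors has gradient at most $C\sqrt{n/m}/\delta$. □

*Proof of Proposition 2.* Set $\pi=\min\{1,C\delta^2m/(n\sigma^2)\}$, with $\pi=1$ if $\sigma=0$. Each query draws an independent $\xi\sim\mathrm{Bernoulli}(\pi)$. Let $q$ be the last secret the query touches, with $q=0$ if there is none. If secret $q+1$ is simple, the oracle returns

$$c_1\nabla_w\big(\Theta-\Pi+(\xi/\pi)\Pi\big).$$

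Otherwise it returns the exact gradient. By Lemma 6, this oracle satisfies (B4).

Fix the coins of an algorithm that makes $T\le Q/(10\pi)$ queries. We simulate it while releasing secrets in order. Let $R$ count the released secrets, starting from zero. After each query, release secret $R+1$, if there is one, when $\xi=1$ or when that secret is not simple. Answer as if the query had touched no secret that was unreleased when it was made.

By Lemma 6, this answer can be computed from the released secrets. It equals the true answer whenever the supposition holds. This includes the function value when $\sigma=0$.

The counter $R$ depends only on the variables $\xi$. Given these, each simulated query is a function of the secrets already released. So is the model $w^*(x)$ at the simulated output. Both $T$ and the number of keys and sets are at most $e^{O(\Lambda)}$. By Lemma 5 and the choice of $m$, the probability that any of these points touches an unreleased secret is at most $1/10$. Outside this event the real and simulated runs coincide.

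Releasing the last secret requires at least $Q$ outcomes $\xi=1$. By Markov's inequality this has probability at most $1/10$. By Lemma 4, the algorithm therefore succeeds with probability at most $1/5$ over the random instance. Averaging over its coins gives a fixed instance with the same bound.

It remains to note that

$$\frac Q{10\pi}\ge cY\max\Big\{1,\frac{\sigma^2n}{C\delta^2m}\Big\}\ge c\,(Y+\sigma^2Y^2).\qquad□$$

*Proof of Theorem 2.* Take $n=\lfloor(n_0-1)/2\rfloor$. Use Proposition 3 with an odd $k\asymp\log\kappa$, chosen so that $3\le k\le\log\kappa$ and $9\kappa_0\le\sqrt\kappa$. This is possible because the hypotheses force $\kappa$ to be large. Then $9n\kappa_0\le\kappa$, the clients in (2) are quadratic, and $d=2n(4k+1)$. Apply Proposition 2. □

*Proof of Theorem 3.* Take the smallest $n\asymp\Lambda^2$ allowed in Proposition 2. Use Proposition 4 with $k=\kappa/(27n)\ge3$, so that $\kappa_0=3k$ and $9n\kappa_0=\kappa$. The dimension is $2n$. After normalization, the Hessians in (2) are $O(\sqrt n)=O(\Lambda)$-Lipschitz. Proposition 2 applies with $nk^2/(\epsilon^2\Lambda^2)\asymp\kappa^2/(\epsilon^2\Lambda^4)$. □
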